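\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\def\bigO{{\cal O}}
\def\E{\mathbb E}
\def\P{\mathbb P}

\begin{document}
\title{Optimal folding and the maximum deviation\\ of the Pearcey process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Charlier proved that the number of points of the Pearcey process in $[-x,x]$ eventually differs from its asymptotic mean by at most $(\frac{4\sqrt2}{3\pi}+\epsilon)\log x$. We determine how far this bound can be improved by counting in nested windows $[-a(x),x]$, where the nondecreasing function $a$ may depend on the whole configuration and may have jumps. Under the constraint $a(x)=x+\bigO(x^\alpha)$, with $-\frac13\le\alpha<1$, the best constant is almost surely
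\[
\frac{\sqrt2}{\pi}(1-\alpha),
\]
and some $a$ with $a(x)\sim x$ has deviation $o(\log x)$. Under the constraint $a(x)=\bigO(x^\beta)$, the best constant is $\frac4{3\pi}(1-\beta)$ for $0<\beta\le1$, while for every $\beta>1$ the deviation can be made to tend to zero. The lower bounds hold even if $a$ is not monotone. The constructions come from an order-preserving embedding of a log-correlated field into an independent copy.
\end{abstract}

\noindent{\small{\sc AMS Subject Classification (2020)}: 60B20, 60G55, 60G70.}

\noindent{\small{\sc Keywords}: Pearcey process, Rigidity, Log-correlated fields, Monotone embeddings.}

\subsection*{Introduction and statement of results}

When a gap in the spectrum of a large Hermitian random matrix closes, the limiting density develops a cusp, and the eigenvalues near the cusp are governed by the Pearcey process \cite{BH,TW,BK,EKS}. This is the determinantal point process $Y$ on $\mathbb R$ with kernel
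\[
K^{\rm Pe}_\rho(x,y)=\frac{P(x)Q''(y)-P'(x)Q'(y)+P''(x)Q(y)-\rho P(x)Q(y)}{x-y},
\]
where $\rho\in\mathbb R$ is fixed throughout and
\[
P(x)=\frac1{2\pi}\int_{\mathbb R}e^{-\frac{t^4}4-\frac{\rho t^2}2+itx}dt,\qquad Q(y)=\frac1{2\pi}\int_\Sigma e^{\frac{t^4}4+\frac{\rho t^2}2+ity}dt.
\]
The contour $\Sigma$ consists of the rays of arguments $\frac\pi4,\frac{5\pi}4$, oriented inwards, and $\frac{3\pi}4,\frac{7\pi}4$, oriented outwards. Since $P$ is even and $Q$ is odd, $K^{\rm Pe}_\rho(-x,-y)=K^{\rm Pe}_\rho(x,y)$. For $x,y\ge0$, put
\[
\mu(x)=\frac{3\sqrt3}{4\pi}x^{\frac43}-\frac{\sqrt3\rho}{2\pi}x^{\frac23},\qquad D(y,x)=\#(Y\cap[-y,x])-\frac{\mu(y)+\mu(x)}2 .
\]
Dai, Xu and Zhang \cite{DXZ} found the exponential moment asymptotics of $D(x,x)$. Charlier \cite{Ch} combined them with a theorem of Charlier and Claeys \cite{CC} to obtain, almost surely,
\begin{equation}\label{charlier}
\limsup_{x\to\infty}\frac{|D(x,x)|}{\log x}\le\frac{4\sqrt2}{3\pi}.
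\end{equation}
The idea in \cite{Ch} is to fold the line by $\xi\mapsto|\xi|$, which produces a process with a smallest point.

\medskip The line can be folded in many other ways. Each nondecreasing function $a:[0,\infty)\to[0,\infty)$ gives a fold, in which the windows $[-x,x]$ are replaced by the nested windows $[-a(x),x]$. In this note we find the best folds. For any function $a:[0,\infty)\to[0,\infty)$, define
\[
\kappa(a)=\limsup_{x\to\infty}\frac{|D(a(x),x)|}{\log x}.
\]
In both theorems $a$ may depend on $Y$, and it need not be continuous.

\begin{theorem}\label{thm1}
Let $-\frac13\le\alpha<1$. The following hold almost surely.
\begin{enumerate}
\item[(a)] Every function $a$ with $a(x)=x+\bigO(x^\alpha)$ satisfies $\kappa(a)\ge\frac{\sqrt2}\pi(1-\alpha)$.
\item[(b)] Some nondecreasing $a$ with $a(x)=x+\bigO(x^\alpha)$ satisfies $\kappa(a)=\frac{\sqrt2}\pi(1-\alpha)$.
\item[(c)] Some nondecreasing $a$ with $a(x)\sim x$ satisfies $\kappa(a)=0$.
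\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm2}
Let $\beta>0$. The following hold almost surely.
\begin{enumerate}
\item[(a)] If $\beta\le1$, every function $a$ with $a(x)=\bigO(x^\beta)$ satisfies $\kappa(a)\ge\frac4{3\pi}(1-\beta)$, and a nondecreasing one attains equality.
\item[(b)] If $\beta>1$, some nondecreasing $a$ with $a(x)=\bigO(x^\beta)$ satisfies $D(a(x),x)=\bigO(x^{-c})$, where $c=c(\beta)>0$.
\end{enumerate}
\end{theorem}

\begin{remark}
The value $\alpha=-\frac13$ lets the left endpoint move by a bounded number of mean spacings. In that case Theorem \ref{thm1}(a) gives equality in \eqref{charlier}, as conjectured in \cite[Conjecture 3]{Ch}. Our subject is the rest of the curve. For instance, moving the left endpoint by a bounded distance lowers the constant by exactly one quarter.
\end{remark}

For a prescribed family of windows, the leading order of the maximum deviation is known for the circular ensembles \cite{ABB,CMN}, the sine$_\beta$ processes \cite{HP}, unitary invariant ensembles \cite{CFLW} and Wigner matrices \cite{BLZ}. For the Pearcey process, Charlier and Moreillon \cite{CM} obtained the joint exponential moments of well separated symmetric windows. We know of no earlier work that optimizes over the windows.

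The constant in Theorem \ref{thm1} has a simple meaning. The two halves of $Y$ behave like independent log-correlated fields. Moving the left endpoint by $x^\alpha$ does not affect the fluctuations on larger scales, and these contribute $\frac{\sqrt2}\pi(1-\alpha)\log x$ to the maximum. The theorem says that the smaller scales can be cancelled. The difficulty lies in monotonicity: all the oscillations of the right half must be found in the left half, in the correct order, and in an interval of the same length.

The closest result of this kind that we know is the theorem of Basu and Sly \cite{BS} on Lipschitz embeddings of i.i.d.\ sequences. Our argument is different, and borrows Kraft's inequality from source coding \cite{CT}. We cut the first field into pieces so light that each piece determines the next stretch of its own path through the scales. The second field then copies that stretch, in enough places to accommodate the next round of cutting.

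\begin{remark}
Our folds have jumps. We do not know whether continuous folds achieve the same constants, nor the true order of the smallest deviation in Theorem \ref{thm1}(c).
\end{remark}

\subsection*{Proofs of the main results}

From now on $n$ is a large power of $2$ and $L=\log n$. Constants may depend on all fixed parameters, except in $\bigO(\epsilon L)$, where the constant is absolute. An event is \emph{likely} if it has probability $1-\bigO(n^{-c})$ for some $c>0$.

For large $s$ and $t$, let $\chi(s)=\mu^{-1}(2s)$ and
\[
h_+(s)=\pi\big(\#(Y\cap[0,\chi(s)])-s\big),\qquad h_-(t)=\pi\big(\#(Y\cap[-\chi(t),0))-t\big).
\]
Then $\pi D(\chi(t),\chi(s))=h_+(s)+h_-(t)$. Writing $a=\chi\circ\phi\circ\chi^{-1}$, we have
\begin{equation}\label{unfold}
\kappa(a)=\frac4{3\pi}\limsup_{s\to\infty}\frac{|h_+(s)+h_-(\phi(s))|}{\log s}.
\end{equation}
The two constraints on $a$ become $\phi(s)=s+\bigO(s^\theta)$, with $\theta=\frac{1+3\alpha}4\in[0,1)$, and $\phi(s)=\bigO(s^\beta)$. Note that $\frac4{3\pi}\sqrt2(1-\theta)=\frac{\sqrt2}\pi(1-\alpha)$.

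Let $\zeta_1,\zeta_2,\dots$ be independent complex Gaussians with density $\pi^{-1}e^{-|\zeta|^2}$. The \emph{Gaussian field of size $n$} is
\begin{equation}\label{field}
f^\ell(s)={\rm Im}\sum_{k\ge1}\frac{\zeta_kz^k}{\sqrt k},\qquad z=e^{2\pi(is-\ell)/N},\quad N=8n.
\end{equation}
Summing the logarithmic series gives, for $s,s'\in[n,4n]$ and $1\le\ell,\ell'\le4n$,
\begin{equation}\label{cov}
\E\big[f^\ell(s)f^{\ell'}(s')\big]=\frac12\log\frac n{\max(|s-s'|,\ell,\ell')}+\bigO(1).
\end{equation}
We write $f=f^1$. For an interval $W$, we write $f_W$ for the value of $f^{|W|}$ at the left endpoint of $W$.

We use three ingredients. The first one, proved in the last section, replaces $h_\pm$ by Gaussian fields.

\begin{proposition}\label{reduction}
Fix $\beta,\epsilon>0$, and let $m$ be the power of $2$ with $m\le n^\beta<2m$. Let $f,g$ be independent Gaussian fields of sizes $n,m$, and let $\mathcal E_n$ be a likely event for $(f,g)$. Almost surely, for all large $n$ there is a realization of $(f,g)$ in $\mathcal E_n$ such that
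\[
\sup_{[n,4n]}|h_+-f|\le\epsilon L,\qquad\sup_{[m,4m]}|h_--g|\le\epsilon L.
\]
\end{proposition}

The second ingredient is deterministic. A \emph{labelled tree} is a complete ordered $B$-ary tree of finite depth, with a real function $F$ on its vertices that vanishes at the root. Let $d(W)$ be the depth of a vertex $W$ and $W^-$ its parent. Put $\xi(W)=F(W)-F(W^-)$ and
\[
H({\rm root})=0,\qquad H(W)=\max\{0,\,H(W^-)+1-\xi(W)^2\}.
\]
We call the tree \emph{compressible} if $\sum_WB^{-H(W)}\le B^2$, the sum running over all vertices. We call it \emph{$\delta$-rich} if, for every $v\in[-1,1]$, each vertex that is not a leaf has at least $B^{1-v^2-\delta}$ children $W$ with $|\xi(W)-v|\le\delta$. In particular there is always at least one such child.

\begin{lemma}\label{embed}
Let $B\ge3$, $1\le K'\le K+6$ and $0<\delta\le\frac1{K+6}$. Let $(T,F)$ be compressible of depth $K$, and let $(T',G)$ be $\delta$-rich of depth $K'$. There is a nondecreasing map $\Phi$ from the leaves of $T$ to the leaves of $T'$ such that, for every leaf $x$,
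\[
|G(\Phi(x))-F(x)|\le\max_{W\in T}\big(|F(W)|-d(W)\big)+K+7-K'.
\]
If $K'=K+6$, then $\Phi$ can be taken strictly increasing.
\end{lemma}

\begin{proof}
We may assume $K'=K+6$. Otherwise, extend $T'$ by $K+6-K'$ levels, giving the children of each new parent the increments of the children of the root, truncated to $[-1,1]$. The extension is $\delta$-rich, and projecting its leaves back to $T'$ changes labels by at most $K+6-K'$.

We put masses on the gaps between consecutive leaves of $T$. Each vertex $W$ contributes $B^{-H(W)}$ to each of the (at most two) gaps that border its set of leaves. For an interval $S$ of leaves, let $\lambda(S)$ be the total mass of the gaps inside $S$. Then $\lambda(S)\le2B^2$, and we have two simple facts.
\begin{enumerate}
\item[(i)] If $\lambda(S)<B^{-h}$, the paths from the root to the leaves in $S$ all contain the same vertices with $H\le h$. Indeed, if such a vertex lay on some of these paths but not all, one of its gaps would be inside $S$.
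\item[(ii)] For any integer $\nu\ge1$, $S$ can be cut into at most $\nu$ intervals of mass at most $\lambda(S)/\nu$. To see this, make each piece in turn as long as possible.
\end{enumerate}
Call $A$ a \emph{ladder vertex} of a leaf $x$ if $A$ is on the path to $x$ and all later vertices of this path have $H>H(A)$.

\smallskip\noindent\emph{Claim.} Let $A$ be a ladder vertex of every $x\in S$, lying $k$ levels above the leaves, and suppose $\lambda(S)<B^{-H(A)-1-k\delta}$. Let $V\in T'$ lie $k$ levels above the leaves. Then there is a strictly increasing map $\Phi$ from $S$ to the leaves below $V$ with
\[
\big|G(\Phi(x))-G(V)-(F(x)-F(A))\big|\le k\delta,\qquad x\in S.
\]

We use induction on $k$. If $k=0$, then $S=\{A\}$ and the claim is trivial. Let $k\ge1$. On the path to $x\in S$, let $A'$ be the last vertex that minimizes $H$ among the vertices after $A$. It is a ladder vertex of $x$, and $H(A)<H(A')\le H(A)+1$. By (i), $A'$ does not depend on $x$.

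Let $t=d(A')-d(A)$ and $v=(F(A')-F(A))/t$. Since $H>0$ after $A$, the Cauchy--Schwarz inequality gives
\[
0<H(A')-H(A)=\sum_{A<W\le A'}(1-\xi(W)^2)\le t(1-v^2).
\]
So $|v|<1$. By richness, $V$ has $\nu\ge B^{H(A')-H(A)-t\delta}$ descendants $V'$, lying $t$ levels below it, with $|G(V')-G(V)-tv|\le t\delta$. By (ii), we can cut $S$ into at most $\nu$ intervals of mass less than $B^{-H(A')-1-(k-t)\delta}$. Assign them in order to distinct vertices $V'$, and apply the induction hypothesis to $A'$ and $V'$. This proves the claim.

\smallskip
By richness with $v=0$, at least $B^5$ vertices of $T'$ at depth $6$ have $|G|\le6\delta$. Cut the leaves of $T$ into at most $B^5$ intervals $S$ with $\lambda(S)\le2B^{-3}<B^{-2}$, and assign these in order to distinct such vertices. By (i), the last vertex $A$ with $H(A)=0$ on the path to $x$ is the same for all $x\in S$. It is a ladder vertex of each of them. Let $r=d(A)$. From the vertex assigned to $S$, descend $r$ levels using richness, with $v$ equal to $F(A)/r$ truncated to $[-1,1]$. We reach a vertex $V$ with
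\[
|G(V)-F(A)|\le\max\{0,|F(A)|-r\}+(r+6)\delta.
\]
Now apply the claim with $k=K-r$, and use $(K+6)\delta\le1$.
\end{proof}

The third ingredient is proved in the next section. Given an interval $I$, the \emph{tree of $f$ on $I$} is obtained by cutting $I$ repeatedly into $B$ equal parts. Its labels are $F(W)=(f_W-f_I)/\log B$.

\begin{lemma}\label{gauss}
Let $f,g$ be independent Gaussian fields of size $n$. Fix $\epsilon,\delta,\eta>0$ and $K\ge1$. The following events are likely.
\begin{enumerate}
\item[(a)] $\ell\,|\nabla_{s,\ell}f^\ell(s)|\le L^{2/3}$ for all $s$ and all $1\le\ell\le4n$.
\item[(b)] For given $1\le\ell'\le\ell\le4n$, and all $s\in[n,4n]$,
\begin{align}
|f^\ell(s)|&\le\log(n/\ell)+\epsilon L,\label{one}\\
\sqrt2\,|f^\ell(s)+g^\ell(s)|+2\,|f^{\ell'}(s)-f^\ell(s)|&\le2\log(n/\ell')+\epsilon L.\label{two}
\end{align}
\item[(c)] For a given integer $B\ge n^\eta$ and a given family of disjoint intervals $I\subset[n,4n]$ of common length at least $B^K$, all the trees of $f$ on these intervals, of depth $K$, are compressible and $\delta$-rich.
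\end{enumerate}
\end{lemma}

In each proof below, $\mathcal E_n$ is the intersection of the finitely many instances of Lemma \ref{gauss} that we invoke, and $(f,g)$ is the realization provided by Proposition \ref{reduction}. By (a), $f^\ell(s)$ changes by $o(L)$ when $s$ moves by $\bigO(\ell)$ or $\ell$ is multiplied by a factor in $[1,2]$. We use this without further comment.

\begin{proof}[Proof of Theorem \ref{thm1}(a)]
Take $m=n$, $\theta'\in(\theta,1)$ and $\delta=\epsilon$. Cut $[2n,3n)$ into $\lfloor n^{1-\theta'}\rfloor$ intervals of common length $\ell\sim n^{\theta'}$. The field $(f+g)/\sqrt2$ has the law of $f$. By its richness with $K=1$, $v=1$, and by \eqref{one} at the root, one of these intervals $I$ satisfies
\begin{equation}\label{high}
f_I+g_I\ge\sqrt2\log(n/\ell)-\bigO(\epsilon L).
\end{equation}
By richness of $f$ on $I$, with $K=1$ and $B=\lfloor\ell\rfloor$, some $s\in I$ satisfies $f(s)\ge f_I+\log\ell-\bigO(\epsilon L)$.

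Let $|t-s|\le\ell$. Apply \eqref{two} at $t$, with $\ell'=1$ and with $f,g$ exchanged. In view of \eqref{high}, it gives $|g(t)-g_I|\le\log\ell+\bigO(\epsilon L)$. Adding, we get
\[
h_+(s)+h_-(t)\ge\sqrt2(1-\theta')L-\bigO(\epsilon L)\qquad\mbox{whenever }|t-s|\le\ell.
\]
If $\phi(s)=s+\bigO(s^\theta)$, this applies to $t=\phi(s)$ for large $n$. Let $\epsilon\downarrow0$ and $\theta'\downarrow\theta$ along sequences, and use \eqref{unfold}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}(b) and (c)]
Let $e_n(w)$ be the infimum of $\sup_s|h_+(s)+h_-(\phi(s))|$ over the nondecreasing maps $\phi:[n,2n)\to[n,2n)$ with $|\phi(s)-s|\le w$. We show that, almost surely,
\begin{equation}\label{en}
\limsup_{n\to\infty}e_n(n^\theta)/L\le\sqrt2(1-\theta).
\end{equation}
Take $m=n$. For $\theta=0$, use the identity map and \eqref{two} with $\ell=\ell'=1$.

Let $\theta>0$ and fix $K$. Cut $[n,2n)$ into $\lceil n^{1-\theta}\rceil$ intervals $I$ of common length $\ell\sim n^\theta$, and put $B=\lfloor\ell^{1/K}\rfloor$. On each $I$, apply Lemma \ref{embed} to the trees of $f$ and $-g$, both of depth $K$. Their leaves have length in $[1,2]$. Let $\phi$ send all points of a leaf to the left endpoint of its image. Then $\phi$ is nondecreasing and maps each $I$ into itself. For $s\in I$,
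\[
|f(s)+g(\phi(s))|\le u+u'+7\log B+o(L),
\]
where $u=|f_I+g_I|$ and $u'=\max_W\big(|f_W-f_I|-\log(\ell/|W|)\big)\ge0$, the maximum being over the tree on $I$. By \eqref{two} with $\ell'=|W|$,
\[
\sqrt2\,(u+u')\le\sqrt2\,u+2u'\le2\log(n/\ell)+\bigO(\epsilon L).
\]
Hence $e_n(n^\theta)\le(\sqrt2(1-\theta)+7/K)L+\bigO(\epsilon L)$, which gives \eqref{en}.

For (b), choose on each $[n,2n)$ a map that attains $e_n(n^\theta)$ up to an error of $1$. These maps together form a nondecreasing $\phi$, and we put $a=0$ on the remaining bounded interval. By \eqref{unfold}, \eqref{en} and part (a), $\kappa(a)$ has the stated value. For (c), do the same with $e_n(n/L)$. This is $o(L)$, because \eqref{en} holds for every rational $\theta\in[0,1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}(a)]
Richness with $K=1$, $B=n$ and $v=1$, together with \eqref{one}, gives $\sup_{[n,2n)}h_+\ge(1-o(1))L$ almost surely. Also, \eqref{one} with $\ell=1$ gives $|h_-(t)|\le(1+o(1))\log t$ as $t\to\infty$. The lower bound follows from \eqref{unfold}.

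For the construction, fix $K>1/\beta$ and put
\[
B=\lfloor n^{1/K}\rfloor,\qquad K'=\lceil\beta K\rceil-1,\qquad I=[n,2n),\qquad J=[n^\beta,n^\beta+B^{K'}).
\]
For large $n$, $J$ lies in $[n^\beta,(2n)^\beta)\subset[m,4m]$. By \eqref{one}, we have $|f_I|\le\epsilon L$ and $|g_J|\le L/K+\bigO(\epsilon L)$, and the tree of $f$ on $I$ satisfies
\begin{equation}\label{flat}
\max_W\big(|F(W)|-d(W)\big)\log B=\bigO(\epsilon L).
\end{equation}
Apply Lemma \ref{embed} to this tree, of depth $K$, and to the tree of $-g$ on $J$, of depth $K'$. We obtain a nondecreasing $\phi:I\to J$ with
\[
|h_+(s)+h_-(\phi(s))|\le(1-\beta+9/K)L+\bigO(\epsilon L).
\]
As before, join nearly optimal nondecreasing maps $[n,2n)\to[n^\beta,(2n)^\beta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}(b)]
It suffices to treat $\beta=1+11/K$ for each integer $K\ge1$. Take $\delta=1/(K+11)$, and $\epsilon$ much smaller than $1/K$. Let $B$ and $I$ be as above, and let $J=[n^\beta,n^\beta+B^{K+11})$. Then $J\subset[n^\beta,2n^\beta)$ and $g_J=\bigO(\epsilon L)$. The tree of $-g$ on $J$ has depth $K+11$ and leaves of length $1$. Apply Lemma \ref{embed} to its first $K+6$ levels, and use \eqref{flat}. The leaves $W$ of the tree on $I$ are sent, in order, to disjoint intervals $\Phi(W)\subset J$, and
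\[
|h_+(s)+g_{\Phi(W)}|\le\log B+\bigO(\epsilon L),\qquad s\in W.
\]
Two more steps with $v=0$ give at least $B$ disjoint subintervals of $\Phi(W)$. In each of them, three more steps with $v=\pm1$ give points $t_\pm$ such that $g(t_\pm)-g_{\Phi(W)}$ is within $5\delta\log B$ of $\pm3\log B$. Thus $h_+(s)+h_-(t_+)>0>h_+(s)+h_-(t_-)$ for all $s\in W$.

The function $h_-$ jumps only upwards, so it takes every intermediate value on its way down. Grouping the subintervals in consecutive pairs, we get $\lfloor B/2\rfloor$ disjoint intervals in $\Phi(W)$, each of which contains a zero of $h_+(s)+h_-(\cdot)$ for every $s\in W$.

Since $h_+=\bigO(L)$ on $I$, it has $\bigO(L)$ jumps in $W$. So we can cut $W$ into at most $\lfloor B/2\rfloor$ pieces $[s_r,s_{r+1})$ of length at most $B^{-1/2}$, on each of which $h_+$ is continuous. On the $r$-th piece, let $\phi$ be equal to a zero of $h_+(s_r)+h_-(\cdot)$ in the $r$-th interval. Then $\phi:I\to J$ is nondecreasing and $|h_+(s)+h_-(\phi(s))|\le\pi B^{-1/2}$. The intervals $J$ for successive $n$ are disjoint and increasing, so these maps can be joined.
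\end{proof}

\subsection*{Proof of the Gaussian estimates}

\begin{proof}[Proof of Lemma \ref{gauss}(a) and (b)]
The field $\nabla f^\ell(s)$ is harmonic in $(s,\ell)$, and $\ell\nabla f^\ell(s)$ has bounded variance. By the mean value property, the supremum of $\ell|\nabla f^\ell|$ over a square at height $\ell$ and of side $\ell/2$ has a uniformly Gaussian tail. One period is covered by $\bigO(n)$ such squares, which proves (a).

By \eqref{cov}, $f^\ell(s)$ has variance $\frac12\log(n/\ell)+\bigO(1)$, and each of the variables $\pm\sqrt2(f^\ell+g^\ell)(s)\pm2(f^{\ell'}-f^\ell)(s)$ has variance $2\log(n/\ell')+\bigO(1)$. Union bounds over grids of mesh $\ell$ and $\ell'$, followed by (a), prove (b).
\end{proof}

\begin{proof}[Proof of compressibility in Lemma \ref{gauss}(c)]
Let $\ell_i=|I|B^{-i}$ and $X_i=f^{\ell_i}-f^{\ell_{i-1}}$. For a vertex $W$ of depth $k$ whose path has increments $\xi_1,\dots,\xi_k$, we have
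\[
H(W)=\max_{0\le r\le k}\ \sum_{i=r+1}^k(1-\xi_i^2).
\]
On the events in (a) and (b), $|X_i(s)|\le3L$ and $\xi_i\log B=X_i(s)+\bigO(L^{2/3})$ for $s\in W$. Therefore $\sum_{d(W)=k}B^{-H(W)}\le n^{o(1)}Z_k$, where
\[
Z_k=\int_I\ \min_{0\le r\le k}\ \frac1{\ell_r}\prod_{i=r+1}^ke^{X_i(s)^2/\log B}\,{\bf 1}_{|X_i(s)|\le3L}\ ds.
\]
We bound $\E Z_k^p$ for a fixed integer $p$. Given $s_1,\dots,s_p\in I$, let $r_1=0$. For $j>1$, let $r_j$ be the least $r\le k$ with $\ell_r\le\min_{j'<j}|s_j-s_{j'}|$, or $r_j=k$ if there is none. In the $j$-th factor, bound the minimum by the term $r=r_j$.

By \eqref{cov}, the variables $X_i(s_j)$ with $r_j<i\le k$ have variances $\frac12\log B+\bigO(1)$ and mutual covariances $\bigO(1)$. On the cube of half-side $3L$, their joint density is therefore at most $C\exp(-|X|^2/\log B)$. So the expectation of the product of the $p$ factors is at most $CL^{pK}\prod_j\ell_{r_j}^{-1}$.

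Given $s_1,\dots,s_{j-1}$, the set of $s_j$ with $r_j=r$ has measure at most $2pB\ell_r$. Integrating over $s_p,\dots,s_1$ in this order gives $\E Z_k^p\le CL^{pK}B^p$. For large $p$, it follows that $\P(Z_k>B^{3/2})=\bigO(n^{-3})$. Now sum over $k\le K$ and over the $\bigO(n)$ intervals $I$.
\end{proof}

\begin{proof}[Proof of richness in Lemma \ref{gauss}(c)]
Fix a vertex of length $\ell$, and number its children $0,\dots,B-1$. Let $X_i$ be the value of $f^{\ell/B}-f^\ell$ at the left endpoint of the $i$-th child. By (a), the increment at this child is $X_i/\log B+o(1)$. By \eqref{cov},
\[
\E[X_iX_{i'}]=\frac12\log\frac B{1+|i-i'|}+\bigO(1).
\]
Fix $v\in(0,1]$ and $\gamma=\delta/2$. We show that, with probability $1-\bigO(n^{-3})$, at least $B^{1-v^2-o(1)}$ indices satisfy $|X_i-v\log B|\le\gamma\log B$. This suffices, by symmetry and a union bound over the $\bigO(n)$ vertices and a finite $\frac\delta4$-net of nonzero values of $v$.

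Let $p,R$ be large fixed integers, $b=\lfloor\frac12(B/2p)^{1/R}\rfloor$ and $q=\lfloor b^{v^2}\rfloor$. Choose $\lfloor b/q\rfloor$ disjoint groups of $q$ digits in $\{0,\dots,b-1\}$. A choice of one group for each of $R$ positions defines a set $\mathcal C$ of integers written in base $2b$. It has $q^R=B^{v^2+o(1)}$ elements, all smaller than $B/2p$, and there are $B^{1-v^2+o(1)}$ disjoint sets of this kind. For each $\mathcal C$, consider its $p$ translates by $0,\lfloor B/p\rfloor,\dots,(p-1)\lfloor B/p\rfloor$. It is enough to show that, with probability $1-\bigO(n^{-5})$, the maximum of $X$ over one of these translates is within $\gamma\log B$ of $v\log B$.

\emph{Some translate has a maximum that is not too large.} If we take one index from each translate, the sum of the corresponding $X_i$ has variance $\frac p2\log B+\bigO(1)$. So the probability that all $p$ maxima exceed $(v+\gamma)\log B$ is at most
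\[
|\mathcal C|^pB^{-p(v+\gamma)^2+o(1)}\le B^{-p\gamma^2+o(1)},
\]
which is $\bigO(n^{-5})$ for large $p$.

\emph{Every translate has a large maximum.} Let $\sigma^2=\frac1{2R}\log B$. If two elements of $\mathcal C$ share exactly $r<R$ leading digits, they differ by at least $\frac12(2b)^{R-1-r}$. Their covariance is then at most $(r+1)\sigma^2+C$. Attach independent centered Gaussians to the digit strings of lengths $0,\dots,R-1$, with variance $\sigma^2+C$ for the empty string and $\sigma^2$ for the others. Let $Z_i$ be the sum over the prefixes of $i$.

For large $C$, the covariances of $Z$ dominate those of $X$. The variances become equal if we add to the $X_i$ independent Gaussians of bounded variance, whose maximum is at most $L^{2/3}$ with probability $1-\bigO(n^{-5})$. By Slepian's lemma, it remains to bound $\max Z$ from below. Choose the digits greedily. Each of the $R-1$ steps gains the maximum of $q$ independent Gaussians of variance $\sigma^2$. This is at least $\frac1R(v-\frac\gamma4)\log B$, except with probability $e^{-n^c}$. The variable of the empty string is at least $-\frac\gamma4\log B$, except with probability $\bigO(B^{-\gamma^2R/20})$. For large $R$, we conclude that $\max X\ge(v-\gamma)\log B$ with probability $1-\bigO(n^{-5})$.
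\end{proof}

\subsection*{Proof of the reduction to Gaussian fields}

We pass through the circular unitary ensemble (CUE). Let $\vartheta_1,\dots,\vartheta_N$ be CUE eigenangles with $N=8n$. The points $N\vartheta_r/2\pi\in[0,N)$ are determinantal, with the projection kernel
\[
S_N(s,t)=\frac{\sin\pi(s-t)}{N\sin(\pi(s-t)/N)}.
\]
Put $p_k=\sum_re^{-ik\vartheta_r}$ and $h^\ell(s)={\rm Im}\sum_{k\ge1}p_kz^k/k$, with $z$ as in \eqref{field}. The boundary function $h=h^0$, taken right-continuous, has slope $-\pi$ and jumps by $\pi$ at each point, just like $h_\pm$. We use the monotone form of the strong Szeg\H o theorem (see \cite{Jo}): if $\sum_kk|c_k|^2<\infty$, then
\begin{equation}\label{szego}
\E\exp\Big({\rm Im}\sum_{k\ge1}c_kp_k\Big)\le\exp\Big(\frac14\sum_{k\ge1}k|c_k|^2\Big).
\end{equation}
The next proof follows the familiar approach to log-correlated fields through Dyson Brownian motion; see \cite{Sp,BF,BLZ}.

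\begin{lemma}\label{cue}
For every $\epsilon>0$, the CUE and the Gaussian field of size $n$ can be coupled so that $\sup|h-f|\le\epsilon L$ is likely.
\end{lemma}

\begin{proof}
Let $h^*(j)=\int_j^{j+1}h$. Since $h(s)+\pi s$ is nondecreasing,
\[
h^*(j-1)-2\pi\le h(s)\le h^*(j+1)+2\pi,\qquad s\in[j,j+1].
\]
By \eqref{szego}, $h^*(j)$ is sub-Gaussian with variance parameter $\bigO(L)$. Hence $R=1+4\sup|h|$ satisfies $\|R\|_p=\bigO(L)$ for each fixed $p$.

Let $\ell=n^\eta$. Both $h^*(j)-h^\ell(j)$ and $f(j)-f^\ell(j)$ are sub-Gaussian with variance parameter at most $C\eta L$, where $C$ is absolute. For small $\eta$, it is likely that they are all at most $\epsilon L/4$ in modulus. In view of Lemma \ref{gauss}(a), it suffices to find a coupling with
\begin{equation}\label{lp}
\|h^\ell(s)-f^\ell(s)\|_p=\bigO(L/\ell)\qquad\mbox{for each fixed }p,\mbox{ uniformly in }s.
\end{equation}

Let the angles, labelled in cyclic order, follow the stationary dynamics
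\[
d\vartheta_r=\sqrt{2/N}\,dw_r+\frac1N\sum_{r'\ne r}\cot\frac{\vartheta_r-\vartheta_{r'}}2\,d\tau,\qquad\tau\le0,
\]
whose law at each time is the CUE. It\^o's formula gives
\[
dp_k=-k\Big(p_k+\frac1N\sum_{l=1}^{k-1}p_lp_{k-l}\Big)d\tau-ik\sqrt{2/N}\sum_re^{-ik\vartheta_r}dw_r.
\]
Put $\psi_\tau(\vartheta)=\sum_{1\le k<N/2}(ze^{\tau-i\vartheta})^k$. Up to an error $\bigO(N^Ce^{-\pi\ell})$ in $L^p$, which comes from the modes $k\ge N/2$,
\begin{equation}\label{duhamel}
\sum_k\frac{p_k(0)z^k}k=-\frac1N\int_{-\infty}^0\Big(\sum_kp_k(\tau)e^{k\tau}z^k\Big)^2d\tau-i\sqrt{\frac2N}\sum_r\int_{-\infty}^0\psi_\tau(\vartheta_r)\,dw_r.
\end{equation}
By \eqref{szego}, the first term has $L^p$ norm $\bigO(N^{-1}\sum_k|z|^{2k})=\bigO(1/\ell)$.

Let $\gamma_r=\vartheta_1+2\pi(r-1)/N$. These angles are adapted and equally spaced, and $|\vartheta_r-\gamma_r|\le R/N$ at each time. By L\'evy's characterization, the processes $N^{-1/2}\sum_r\int e^{-ik\gamma_r}dw_r$, $1\le k<N/2$, are independent complex Brownian motions. So we may define $f$ by taking
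\[
\zeta_k=-i\sqrt{2k/N}\sum_r\int_{-\infty}^0e^{k\tau-ik\gamma_r}dw_r,\qquad1\le k<N/2,
\]
and the remaining $\zeta_k$ independently. Then $\sum_{k<N/2}\zeta_kz^k/\sqrt k$ is the last term of \eqref{duhamel} with $\gamma_r$ in place of $\vartheta_r$.

We have $|\psi_\tau(\vartheta_r)-\psi_\tau(\gamma_r)|^2\le\frac RN\int_{\gamma_r-R/N}^{\gamma_r+R/N}|\psi_\tau'|^2$, and these arcs cover each point $\bigO(R)$ times. Thus the difference of the two stochastic integrals has quadratic variation at most
\[
\frac C{N^2}\int_{-\infty}^0R(\tau)^2\sum_kk^2|z|^{2k}e^{2k\tau}\,d\tau.
\]
Its $L^{p/2}$ norm is $\bigO(L^2/\ell^2)$, and the Burkholder--Davis--Gundy inequality gives \eqref{lp}.
\end{proof}

The Pearcey kernel is not Hermitian, and on a whole dyadic block we only show that it is within bounded trace norm distance of a CUE kernel. The following comparison is designed for this situation. It uses the standard description of determinantal processes by fermions; see for instance \cite{Ly}.

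\begin{lemma}\label{compare}
Let $\Pi$ be a finite rank orthogonal projection on $L^2(\mathbb R)$, and let $Y_0$ be the restriction of its determinantal process to a finite union $\Lambda$ of compact intervals. Let $Y_1$ be a determinantal process on $\Lambda$ with continuous kernel $\Pi|_{\Lambda\times\Lambda}+E$, where $E$ is trace class. If a measurable function $\Xi$ of finite subsets of $\Lambda$ changes by at most $1$ when a point is added, then for all $t$,
\[
\P(\Xi(Y_1)\ge t)\le\sum_{k\ge0}\frac{(4\|E\|_1)^k}{k!}\,\P(\Xi(Y_0)\ge t-2k).
\]
\end{lemma}

\begin{proof}
We work on the antisymmetric Fock space over $L^2(\mathbb R)$, where functions of the configuration act by multiplication. Let $c^*(u)$ and $c(v)$ be the creation and annihilation operators, and let $\Gamma(M)=\bigoplus_k\wedge^kM$. Say that a finite rank operator $T$, supported on boundedly many particles, \emph{represents} $\mathcal K$ if ${\rm tr}(T\,\Gamma(1+A))=\det(1+A\mathcal K)$ for all bounded $A$. If $\Omega$ is the wedge product of an orthonormal basis of the range of $\Pi$, then $\Omega\Omega^*$ represents $\Pi$.

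Put $\mathcal D_{u,v}T=[\{c^*(u),T\},c(v)]$, where braces denote the anticommutator. With $\Gamma=\Gamma(1+A)$, the anticommutation relations give
\begin{align*}
\{[c(v),\Gamma],c^*(u)\}&=(v^*Au)\Gamma-c^*(Au)\,\Gamma\,c(A^*v)\\
&=(1+v^*Au)\Gamma-\Gamma(1+A+Auv^*A).
\end{align*}
If $T$ represents $\mathcal K$, cyclicity of the trace and the rank one determinant formula yield
\begin{align*}
{\rm tr}\big((\mathcal D_{u,v}T)\Gamma\big)&=\det(1+A\mathcal K)\,v^*(1+A\mathcal K)^{-1}Au\\
&=\det(1+A(\mathcal K+uv^*))-\det(1+A\mathcal K).
\end{align*}
This holds when $1+A\mathcal K$ is invertible, and the equality of the two ends extends by continuity. Thus $T+\mathcal D_{u,v}T$ represents $\mathcal K+uv^*$.

Write $E=\sum_is_iu_iv_i^*$, with unit vectors $u_i,v_i$ and $\sum_is_i=\|E\|_1$. Each $\mathcal D_{u_i,v_i}$ has norm at most $4$ on the trace class, so
\[
T=\cdots(1+s_2\mathcal D_{u_2,v_2})(1+s_1\mathcal D_{u_1,v_1})\,\Omega\Omega^*
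\]
converges in trace norm. Let $A$ be multiplication by a function supported in $\Lambda$ with values in $[-1,0]$. Then ${\rm tr}(T\,\Gamma(1+A))=\det(1+A(\Pi+E))$, which is the generating functional of $Y_1$. Hence $\P(\Xi(Y_1)\ge t)={\rm tr}(T{\bf 1}_{\Xi\ge t})$, where $\Xi$ ignores the points outside $\Lambda$.

Expand the product. The terms of order $k$ have the form $\pm(R\Omega)(R'\Omega)^*$, and their coefficients add up to at most $(4\|E\|_1)^k/k!$. Here $R$ and $R'$ are products of at most $2k$ creation or annihilation operators of norm $1$. Each such operator adds or removes one point, so ${\bf 1}_{\Xi\ge t}R={\bf 1}_{\Xi\ge t}R\,{\bf 1}_{\Xi\ge t-2k}$, and likewise for $R'$. Therefore
\[
|\langle R'\Omega,{\bf 1}_{\Xi\ge t}R\Omega\rangle|\le\|{\bf 1}_{\Xi\ge t-2k}\Omega\|^2=\P(\Xi(Y_0)\ge t-2k).\qedhere
\]
\end{proof}

\begin{lemma}\label{kernel}
Far from the origin, the image of $Y$ under $\xi\mapsto{\rm sgn}(\xi)\mu(|\xi|)/2$ has a kernel $\mathcal K$ with the following properties, for large $m,n,s,t$.
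\begin{enumerate}
\item[(a)] $|\mathcal K(s,t)\mathcal K(t,s)|\le Cs^{-3/4}t^{-5/4}$ if $t\ge2s$.
\item[(b)] On $\Lambda=[-4m,-m]\cup[n,4n]$, the difference $\mathcal K-S_{8m}\oplus S_{8n}$ has trace norm bounded uniformly in $m$ and $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
We recall the Riemann--Hilbert representation of Bleher and Kuijlaars \cite{BK}, in the form of \cite[Section 3.1]{DXZ}. There is an entire invertible $3\times3$ matrix function $\Psi$ with $\Psi(x)(1,1,0)^T=2\pi(P,P',P'')^T(x)$ and
\[
K^{\rm Pe}_\rho(x,y)=\frac{(-1,1,0)\,\Psi(y)^{-1}\Psi(x)\,(1,1,0)^T}{2\pi i(x-y)}.
\]
As $z\to\infty$ with $|\arg z|\le\pi/5$,
\[
M(z):=\Psi(z)e^{-{\rm diag}(\theta_1,\theta_2,\theta_3)}=\Psi_0\,(I+\bigO(z^{-1}))\,{\rm diag}(z^{-1/3},1,z^{1/3})\,U,
\]
where $\theta_k=\frac34\omega^{2k}z^{4/3}+\frac\rho2\omega^kz^{2/3}$ and $\omega=e^{2\pi i/3}$. The matrices $\Psi_0,U$ are constant and invertible, and $\Psi_0$ commutes with $\sigma_\pm={\rm diag}(1,\pm1,1)$. (Our $\Psi$ is the continuation of their solution from the sector $0<\arg z<\pi/4$. The kernel formula is \cite[(3.14)]{DXZ} combined with the jump on $\arg z=\pi/4$. The jump on $(0,\infty)$ shows that the asymptotics persist below the real axis.)

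For $x>0$ we have $\theta_{1,2}(x)=-V(x)\mp\frac{\pi i}2\mu(x)$ with $V$ real. Conjugate the kernel by $e^{V(|x|)}$, change variables, and use that $P$ is even. The resulting kernel satisfies $\mathcal K(-s,-t)=\mathcal K(s,t)$ and, for large $s,t>0$,
\begin{align*}
\mathcal K(\pm s,t)&=\frac1{2\pi i}(-e^{i\pi t},e^{-i\pi t},0)\,A_\pm(s,t)\,(e^{-i\pi s},e^{i\pi s},0)^T,\\
A_\pm(s,t)&=\frac{\sqrt{\chi'(s)\chi'(t)}}{\pm\chi(s)-\chi(t)}\,M(\chi(t))^{-1}\sigma_\pm M(\chi(s)).
\end{align*}
The function $\chi(s)\sim cs^{3/4}$ is holomorphic and injective for large $s$ in a small sector around $(0,\infty)$. In this sector, put $\Delta=\max(|s/t|,|t/s|)$. The asymptotics of $M$ give $\|M(\chi(t))^{-1}\sigma_\pm M(\chi(s))\|\le C\Delta^{1/4}$, and hence
\[
\|A_\pm(s,t)\|\le C\Delta^{3/8}/|s\mp t|.
\]
This proves (a).

Replacing $A_+$ by $\frac\pi{N\sin(\pi(s-t)/N)}I$ in the formula for $\mathcal K(s,t)$ produces $S_N$. For $N=8n$, the difference of these two matrices has no pole at $s=t$. By the maximum principle, it is $\bigO(1/n)$ in a complex $cn$-neighborhood of $[n,4n]^2$. Similarly, $A_-$ is holomorphic and $\bigO((mn)^{-1/2})$ in a complex neighborhood of $[m,4m]\times[n,4n]$ of fixed relative size. After a unitary rescaling to $[1,4]^2$, these kernels are bounded and holomorphic in a fixed neighborhood of the square. They therefore have bounded trace norms. Multiplication by $e^{\pm i\pi s}$ and $e^{\pm i\pi t}$ preserves trace norms, and (b) follows.
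\end{proof}

\begin{proof}[Proof of Proposition \ref{reduction}]
Write $\bar h_\pm(n)=\frac1n\int_n^{2n}h_\pm$, and define $\bar h(n)$ in the same way for the CUE. We first show that $\bar h_\pm(2^j)=o(j)$ almost surely. By symmetry it is enough to consider $\bar h_+$. By \cite[Corollary 2.4]{DXZ}, $\E D(x,x)\to0$, so symmetry also gives $\E\bar h_+(n)\to0$.

Up to a constant, $Z_j=\bar h_+(2^{j+1})-\bar h_+(2^j)$ is a linear statistic whose test function is a tent of height $\pi$ on $[2^j,2^{j+2}]$. Its CUE counterpart is sub-Gaussian with bounded variance parameter, by \eqref{szego}. Lemmas \ref{compare} and \ref{kernel}(b), with $\Xi=|Z_j|/\pi$, give $\E Z_j^2=\bigO(1)$. Lemma \ref{kernel}(a) gives ${\rm Cov}(Z_j,Z_k)=\bigO(2^{-|j-k|/4})$ for $|j-k|\ge3$. Hence
\[
{\rm Var}\big(\bar h_+(2^j)-\bar h_+(2^k)\big)=\bigO(|j-k|).
\]
Apply Chebyshev's inequality and the Borel--Cantelli lemma, first along the squares $j$, and then to the increment from the preceding square. This gives $\bar h_+(2^j)=o(j)$.

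Next, the pair of functions $h_+-\bar h_+(n)$ on $[n,4n]$ and $h_--\bar h_-(m)$ on $[m,4m]$ depends only on the unfolded points in $\Lambda=[-4m,-m]\cup[n,4n]$. Let $\pi\Xi$ be the uniform distance from this pair to the set of realizations of $(f,g)$ in $\mathcal E_n$. This set consists of continuous functions, so it is separable and $\Xi$ is measurable. Adding a point changes $\Xi$ by at most $1$.

Replace the Pearcey points by two independent CUEs of sizes $8n$ and $8m$, the second one reflected. Then $\Xi<\epsilon L/10$ is likely, by Lemma \ref{cue} and because $\bar h(n)$ is sub-Gaussian with bounded variance parameter. For the Pearcey process, Lemmas \ref{compare} and \ref{kernel}(b) now give
\[
\P(\Xi\ge\epsilon L/5)\le Cn^{-c}+\sum_{k>\epsilon L/20}\frac{C^k}{k!}.
\]
This is summable over the powers of $2$. Almost surely, for all large $n$, the centered pair is therefore within $\pi\epsilon L/5$ of $\mathcal E_n$. Since $\bar h_+(n)$ and $\bar h_-(m)$ are $o(L)$, the proposition follows.
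\end{proof}

\end{document}
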